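# Convex Penalties That Predict as Well as Best-Subset Selection on Every Design, in Linear and Cox Regression

Claude

*Autonomous unpublished manuscript*

## Summary

Best-subset selection predicts well however the covariates are correlated, but it is nonconvex and unstable. The Lasso and the adaptive Lasso solve convex problems, but can predict poorly on collinear designs. We show that convexity is not the obstacle. For every design with $d$ columns there is a seminorm penalty, depending only on the design, whose least squares estimator in the Gaussian model with known variance $\sigma^2$ satisfies an oracle inequality over all subsets with leading constant one. The remainder for a subset of size $s$ is $\{2+o(1)\}\sigma^2s\log(d/s)$ as $d/s\to\infty$, which no estimator can improve on orthogonal designs. In Cox's model, with log relative risks bounded by a known constant and under a standard follow-up condition, the same penalty gives in-sample mean squared error of order $s\log(ed/s)/n$, with no eigenvalue condition. The penalty is obtained by optimal transport. We do not compute it in polynomial time, and its estimator need not be sparse. For exact selection in the Gaussian model, under a separation condition, a convex criterion with an arbitrarily slightly concave penalty is enough.

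*Some key words:* Best-subset selection; Convex penalty; Optimal transport; Oracle inequality; Proportional hazards model; Stability.

## 1. Introduction

Under the proportional hazards model (Cox, 1972), a subject with covariates $z\in\mathbb R^d$ fails at rate
$$h(t\mid z)=h_0(t)\exp(\beta^{\mathrm T}z).$$
When only $s$ coefficients matter, it is natural to penalise the number of nonzero coefficients. In Gaussian linear regression this gives mean squared prediction error of order $s\log(ed/s)/n$ on every design (Foster & George, 1994; Birgé & Massart, 2001). However, the criterion is nonconvex and the fit jumps as the data vary (Breiman, 1996). Zhang & Lu (2007) proposed the adaptive Lasso for Cox's model as a convex method that imitates best-subset selection asymptotically; see also Zou (2006). Their aim raises a basic question. Can a convex penalty really do as well as best-subset selection, in finite samples and on every design?

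Earlier results suggest that it cannot. Fast rates for the Lasso rest on restricted eigenvalue or compatibility conditions, in linear regression (Bickel et al., 2009) and in Cox's model (Huang et al., 2013; Kong & Nan, 2014). The sorted $L_1$ penalty attains the exact minimax constant, but for orthogonal or independent Gaussian designs (Su & Candès, 2016). There are designs on which convex coordinatewise penalties attain only the rate $n^{-1/2}$ (Zhang et al., 2017), and others on which the Lasso fails after every preconditioning (Kelner et al., 2022). Exponential weighting needs no design condition (Leung & Barron, 2006; Rigollet & Tsybakov, 2011), but it is not a convex penalty method. The best convex penalty for a problem has been studied under other criteria by Celentano & Montanari (2022) and Traonmilin et al. (2024).

We prove that, for prediction, the answer is yes. Given any countable collection of affine models, one fixed convex penalty adapts to all of them. As far as we know, no convex penalty was previously known to attain even the order of the best-subset risk on arbitrary designs. Ours attains the optimal constant in the Gaussian model, and its fit is as stable as that of the Lasso. We then obtain the best-subset rate for the partial likelihood when relative risks are bounded. Finally, we determine how much stability must be given up to obtain the oracle property in the Gaussian model.

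## 2. Penalised Estimation on Collinear Designs

Let $Z$ be a fixed $n\times d$ matrix with rows $z_i^{\mathrm T}$, where $d$ may exceed $n$. Write $\mathcal E$ for its column space and $A_S$ for the span of the columns indexed by $S$. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $\|b\|_0$ is the number of nonzero components of $b$.

Subject $i$ has failure time $T_i$ and censoring time $C_i$. We observe $\tilde T_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$, and put $Y_i(t)=I(\tilde T_i\ge t)$. As a function of the linear predictor $u=Z\beta$, the log partial likelihood is
$$l_n(u)=\sum_{i=1}^n\delta_i\Big[u_i-\log\Big\{\sum_{j=1}^nY_j(\tilde T_i)e^{u_j}\Big\}\Big].$$
The quadratic approximation to $l_n$, on which the algorithm of Zhang & Lu (2007) is based, corresponds to the Gaussian model
$$y=\mu+\sigma G,\tag{1}$$
where $G$ always denotes a standard normal vector. We treat (1) first. There the adaptive Lasso $\hat\beta_\lambda$ minimises $\frac12\|y-Z\beta\|^2+\lambda\sum_j|\beta_j|/|\tilde\beta_j|$, with $\tilde\beta$ the least squares estimator. The next result shows that its loss can be of the same order as that of fitting all the variables.

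**PROPOSITION 1.** *For odd $d$ there are an invertible $d\times d$ matrix $Z$ with columns of unit length, and a vector $\beta_0$ with $\|\beta_0\|_0=1$, such that in model (1) with $\mu=Z\beta_0$ and $\sigma=1$,*
$$\mathrm{pr}\Big\{\inf_{\lambda\ge0}\|Z(\hat\beta_\lambda-\beta_0)\|^2\ge d/3\Big\}\to1\qquad(d\to\infty).$$

Best-subset selection has loss of order $\log d$ in the same problem.

## 3. Convex Penalties from Optimal Transport

### 3·1. *The estimator*

For a closed proper convex function $P$ on a Euclidean space $\mathcal E$, and $\lambda>0$, let
$$\hat\mu(y)=\arg\min_{u\in\mathcal E}\big\{\tfrac12\|y-u\|^2+\lambda P(u)\big\}.\tag{2}$$
Every such estimator is stable, in the sense that $\|\hat\mu(y)-\hat\mu(y')\|\le\|y-y'\|$ (Rockafellar, 1970, §31). Its risk at a point $a$ is controlled by the distance from the noise to the subdifferential $\partial P(a)$ (Oymak & Hassibi, 2016). We therefore need a convex function whose subdifferential is close to a typical Gaussian vector at every sparse fit.

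Suppose first that there are finitely many candidate fits $a$, with positive probabilities $\pi_a$. Give each candidate a price $p_a$, chosen so that pure noise selects it with the assigned probability:
$$\mathrm{pr}\{a\text{ maximises }G^{\mathrm T}a-p_a\}=\pi_a.\tag{3}$$
This is an optimal transport problem, and such prices exist whatever the positions of the candidates (Aurenhammer et al., 1998). Let $P$ be the convex envelope of the prices. Then $\partial P(a)$ contains the set of noise vectors that select $a$, and this set has Gaussian measure $\pi_a$. By the inequality of Talagrand (1996), its mean squared distance from $G$ is at most $2\log(1/\pi_a)$. The geometry of the design does not enter this bound.

A subset of variables contains a continuum of fits, so two more steps are needed. We show that arbitrarily many candidates within one model cost only a term governed by its dimension. We then use convexity in the prices to find one penalty that works at every point.

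### 3·2. *Theoretical properties in the Gaussian model*

Let $\{A_m\}$ be a finite or countable family of affine subspaces of $\mathcal E$, with dimensions $k_m$. Choose numbers $L_m$ with $\sum_me^{-L_m}\le1$, and put
$$c_m=\big\{(2L_m)^{1/2}+k_m^{1/2}\big\}^2+2k_m+1.\tag{4}$$
If every $A_m$ is a single point, put $c_m=2L_m$ instead.

**THEOREM 1.** *There is a closed proper convex function $P$ on $\mathcal E$, depending only on the $A_m$ and $L_m$, such that*
$$E\,\mathrm{dist}^2\{G,\partial P(a)\}\le c_m\quad\text{for every }m\text{ and every }a\in A_m,\tag{5}$$
*where $G$ is standard normal in $\mathcal E$. If the $A_m$ are linear subspaces that span $\mathcal E$, then $P$ can be taken to be a seminorm. In model (1), for every $\mu$ and every $\lambda\ge\sigma$, the estimator (2) satisfies*
$$E\|\hat\mu-\mu\|^2\le\inf_m\{\mathrm{dist}^2(\mu,A_m)+\lambda^2c_m\}.\tag{6}$$
*For each $m$ and $x>0$, with probability at least $1-e^{-x}$,*
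$$\|\hat\mu-\mu\|^2\le\mathrm{dist}^2(\mu,A_m)+\{\lambda c_m^{1/2}+\sigma(2x)^{1/2}\}^2.$$

The bound of Leung & Barron (2006) for exponential weights has $k_m+4L_m$ in place of $c_m$. Their coefficient of the dimension is smaller, while their coefficient of $L_m$, which dominates in sparse problems, is twice ours.

For variable selection, take the models $A_S$, and give a subset of size $s$ the value $L_S=\log\binom ds+(s+1)\log2$. Let $P_Z$ be the resulting seminorm on the column space of $Z$. Let $c(s)$ be (4) evaluated at this $L_S$ and dimension $s$. Then $1\le c(0)<3$, and $c(s)\le15s\log(ed/s)$ for $s\ge1$.

**COROLLARY 1.** *In model (1), let $\hat\beta$ minimise $\frac12\|y-Z\beta\|^2+\sigma P_Z(Z\beta)$. For every $Z$ and every $\mu\in\mathbb R^n$,*
$$E\|Z\hat\beta-\mu\|^2\le\min_{b\in\mathbb R^d}\{\|Zb-\mu\|^2+\sigma^2c(\|b\|_0)\}.$$
*In particular, uniformly over designs, as $d/s\to\infty$ with $s\ge1$,*
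$$\sup_{\|\beta_0\|_0\le s}E_{\beta_0}\|Z(\hat\beta-\beta_0)\|^2\le\{2+o(1)\}\sigma^2s\log(d/s).$$

The last expression is the minimax risk over all estimators for an orthogonal design (Donoho et al., 1992; Su & Candès, 2016). The penalty does not depend on $s$, and the size of the coefficients is unrestricted.

The same construction applies to random designs without noise, where Kelner et al. (2022) showed that preconditioning cannot repair the Lasso.

**COROLLARY 2.** *Let $z_1,\ldots,z_n$ be independent $N(0,V)$, with $V$ known and positive definite, and let $y_i=z_i^{\mathrm T}\beta_0$ with $\|\beta_0\|_0=s$. If $n\ge c(s)+1$, then with probability at least*
$$1-\exp\big[-\{(n-1)^{1/2}-c(s)^{1/2}\}^2/2\big],$$
*$\beta_0$ is the unique minimiser of $P_{V^{1/2}}(V^{1/2}\beta)$ subject to $z_i^{\mathrm T}\beta=y_i$ for all $i$.*

### 3·3. *Theoretical properties in Cox's model*

Let subject $i$ have hazard $h_0(t)\exp(\eta_i)$, and write $H_0(t)=\int_0^th_0$. Cox's model is the case $\eta=Z\beta_0$, but we do not require it. Since $l_n$ is unchanged by adding a constant to its argument, we centre $\eta$ and the columns of $Z$. The variables $T_1,C_1,\ldots,T_n,C_n$ are independent, and the censoring distribution may differ between subjects. Follow-up ends at time $\tau$, so $C_i\le\tau$. We assume that, for a known $M\ge1$ and all $i$,
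$$|\eta_i|\le M,\qquad M^{-1}\le H_0(\tau)\le M,\qquad\mathrm{pr}(C_i=\tau)\ge M^{-1}.\tag{7}$$
Let $\hat\beta$ be any solution of the convex problem
$$\min_\beta\{-l_n(Z\beta)+\lambda P_Z(Z\beta)\}\quad\text{subject to}\quad\|Z\beta\|_\infty\le M.\tag{8}$$

**THEOREM 2.** *Under (7), there is a constant $K$, depending only on $M$, such that for all $n$, $d$, $Z$ and $\lambda\ge K$,*
$$E\|Z\hat\beta-\eta\|^2\le K\inf_{\|Zb\|_\infty\le M}\{\|Zb-\eta\|^2+\lambda^2c(\|b\|_0)\}.$$
*In particular, if $\eta=Z\beta_0$ with $\|\beta_0\|_0=s\ge1$, and $V_n=Z^{\mathrm T}Z/n$, then*
$$E\{(\hat\beta-\beta_0)^{\mathrm T}V_n(\hat\beta-\beta_0)\}\le15K\lambda^2\,\frac{s\log(ed/s)}n.$$

The last loss is the sample version of the mean squared error reported by Zhang & Lu (2007). The fast-rate bounds of Huang et al. (2013), Kong & Nan (2014) and Fan et al. (2021) involve compatibility factors or sparse eigenvalues. Theorem 2 involves neither, and it imposes no relation among $n$, $d$ and $s$.

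### 3·4. *Stability and the oracle property*

A convex penalty chosen without reference to the response cannot have the oracle property, for the reason familiar from Fan & Li (2001). In one dimension, suppose that (2) equals zero with probability tending to one when $\mu=0$. For each fixed $t>0$ it must eventually vanish somewhere in $[t\sigma,(t+1)\sigma]$. By stability it is then at most $y-t\sigma$ for all larger $y$, so its bias is not of order $\sigma$.

Any Lipschitz constant greater than one removes this obstruction, on every design. For $u\in\mathcal E$ let $s(u)=\min\{\|b\|_0:Zb=u\}$. Suppose that $d\ge2$, fix $0<\nu\le1/2$ and $L\ge\log d$, and put $\Lambda=36\sigma^2L/\nu$. Let $\bar F$ be the convex envelope on $\mathcal E$ of $F(u)=\nu\|u\|^2+\Lambda s(u)$, and define
$$Q(u)=\bar F(u)-\nu\|u\|^2,\qquad\hat u=\arg\min_{u\in\mathcal E}\{\|y-u\|^2+Q(u)\}.\tag{9}$$
Here $Q$ is the quadratic envelope of Carlsson (2019), formed in the metric of the fitted values. For orthonormal columns it is the minimax concave penalty of Zhang (2010). The estimator is also a form of $Q$-aggregation, and the proof of part (ii) below follows the argument of Dai et al. (2012).

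**THEOREM 3.** *In model (1), let $\mu=Z\beta_0$, where $\beta_0$ has support $S$. Part* (i) *below always holds, and parts* (ii) *and* (iii) *hold on an event of probability at least $1-4de^{-2L}$.*

(i) *(Stability) The criterion in (9) is strictly convex, and $\hat u$ is Lipschitz in $y$ with constant $1/(1-\nu)$.*

(ii) *(Accuracy) $\|\hat u-\mu\|^2\le45\sigma^2|S|L/\nu$.*

(iii) *(Oracle property) The fit $\hat u$ equals the least squares fit on $S$, provided that*
$$\mathrm{dist}^2(\mu,A_T)\ge125\,\sigma^2|S\setminus T|L/\nu^2\quad\text{whenever }|T\setminus S|<2|S\setminus T|.\tag{10}$$

Condition (10) says that a competing subset of comparable size cannot reproduce the true mean. Conditions of this kind govern best-subset selection itself (Guo et al., 2020). The theorems and corollaries are proved in Appendix 1, and Proposition 1 in Appendix 2.

## 4. Computation for a Finite Set of Candidates

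The seminorm $P_Z$ is defined by a limiting argument. For distinct candidates $a_1,\ldots,a_N$, with positive probabilities $\pi_j$ summing to one, the procedure is explicit.

*Step* 1. Using only the candidates and their probabilities, find prices $p$ minimising the convex function
$$\Phi(p)=E\max_j(G^{\mathrm T}a_j-p_j)+\sum_j\pi_jp_j.\tag{11}$$
An unbiased estimate of its gradient is obtained by simulating $G$ and subtracting the indicator vector of the winning candidate from $\pi$.

*Step* 2. Minimise $\frac12\|y-\sum_j\alpha_ja_j\|^2+\sigma\sum_j\alpha_jp_j$ over probability vectors $\alpha$.

*Step* 3. Report $\hat\mu=\sum_j\hat\alpha_ja_j$.

Step 2 is a weighted Lasso on the simplex, with weights adapted to the design and not to the response. It is (2) with $\lambda=\sigma$ and $P(u)=\min\{\sum_j\alpha_jp_j:\sum_j\alpha_ja_j=u\}$. If $a_j$ wins at $g$, then $p_k\ge p_j+g^{\mathrm T}(a_k-a_j)$ for all $k$, so $g\in\partial P(a_j)$. Inequalities (A1) and (A3) below therefore give
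$$E\|\hat\mu-\mu\|^2\le\min_j\{\|a_j-\mu\|^2+2\sigma^2\log(1/\pi_j)\}.\tag{12}$$
Step 1 need not be solved exactly, since (12) holds for any prices once $\pi_j$ is replaced by the actual probability that $a_j$ wins.

For example, take the candidates $0$ and $\pm Re_j$ in $\mathbb R^d$, with probabilities $1/2$ and $1/(4d)$. The prices are $0$ and $Rt$, where $t$ is the median of $\|G\|_\infty$. Thus $P(u)=t\|u\|_1$ on the $L_1$ ball of radius $R$, and we recover the Lasso with threshold close to $\sigma(2\log d)^{1/2}$.

## 5. Discussion

The poor prediction of familiar convex methods on collinear designs comes from the form of their penalties. Convexity and stability are compatible with the accuracy of best-subset selection. This is not special to sparsity. If a parameter set can be covered by $N$ balls of radius $\epsilon$, then (12) gives a convex penalty with risk at most $\epsilon^2+2\sigma^2\log N$ over that set.

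The computational difficulty of subset selection has moved into the penalty, since the number of candidates grows exponentially with $s$. Buhai et al. (2024) and Kelner et al. (2024) give evidence that no polynomial-time estimator attains the best-subset rate on all designs, so a general fast algorithm should not be expected. It would be useful to identify designs for which $P_Z$ has a tractable approximation.

Two other questions remain open. We do not know whether a convex penalty can attain the bound of Corollary 1 while returning only $O(s)$ nonzero coefficients. We have also not obtained the sharp constant, or an analogue of Theorem 3, for the partial likelihood.

## Appendix 1

### *Proofs of the theorems and corollaries*

We use the inequality of Talagrand (1996). If a random vector $W$ has Kullback–Leibler divergence $\mathrm{KL}(W)$ from the standard normal law, then it can be coupled with a standard normal vector $W'$ so that
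$$E\|W-W'\|^2\le2\,\mathrm{KL}(W).\tag{A1}$$

*Proof of Theorem* 1. Put $\Theta=\bigcup_mA_m$. Give each $a\in\Theta$ a label $m(a)$ that minimises $c_m$ among the models containing $a$. The minimum is attained, because only finitely many $c_m$ lie below any bound. For a finite set $\mathcal F\subset\Theta$, prices $p\in\mathbb R^{\mathcal F}$ and $a\in\mathcal F$, define
$$\Gamma_a(p)=\{g:p_{a'}\ge p_a+g^{\mathrm T}(a'-a)\text{ for all }a'\in\mathcal F\},\qquad\Delta_a(p)=E\,\mathrm{dist}^2\{G,\Gamma_a(p)\},$$
with $\Delta_a(p)=\infty$ if the set is empty. Thus $\Gamma_a(p)$ is the closed convex set on which $a$ maximises $g^{\mathrm T}a-p_a$. These sets partition $\mathcal E$ up to null sets.

(a) *Existence of prices.* Let $\pi$ be a strictly positive probability vector on $\mathcal F$. The function $\Phi$ in (11) is convex and is unchanged when a constant is added to all prices. If $\min_ap_a=0$, then $\Phi(p)\ge\sum_a\pi_ap_a$. Hence $\Phi$ attains its minimum. Ties have probability zero, so $\Phi$ is differentiable, with $\partial\Phi/\partial p_a=\pi_a-\mathrm{pr}\{G\in\Gamma_a(p)\}$. A minimiser therefore satisfies (3).

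(b) *A bound on average.* We show that these prices satisfy
$$\sum_a\pi_a\Delta_a(p)\le\sum_a\pi_ac_{m(a)}.\tag{A2}$$

Fix a label $m$ occurring in $\mathcal F$. Let $\bar\pi_m$ be its total probability, and put $x_m=\log(1/\bar\pi_m)$. Let $(U,W)$ have the law of $G$ conditioned on the winner having label $m$, where $U$ is the component parallel to $A_m$ and $W$ is the orthogonal component. This law has divergence $x_m$ from the standard normal law. By the chain rule,
$$x_m=K_1+K_2,\qquad K_1=\mathrm{KL}(U),\quad K_2=E\,\mathrm{KL}(W\mid U).$$

Let $a^*$ be the winner, so that $\mathrm{pr}(a^*=a)=\pi_a/\bar\pi_m$ when $m(a)=m$. The product $W^{\mathrm T}a$ is the same for all $a\in A_m$. Since $a^*$ is also the winner among the candidates with label $m$, it is almost surely a function of $U$ alone. The law of $W$ given $a^*$ is thus a mixture of its laws given $U$, and convexity of the divergence gives $E\,\mathrm{KL}(W\mid a^*)\le K_2$.

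Given $a^*=a$, couple $W$ with a standard normal $W'$ as in (A1), and let $U'$ be an independent standard normal vector parallel to $A_m$. Conditionally on $a^*=a$, the vector $(U',W')$ is standard normal and $(U,W)\in\Gamma_a(p)$. Therefore
$$\Delta_a(p)\le k_m+E(\|U\|^2\mid a^*=a)+2\,\mathrm{KL}(W\mid a^*=a).$$
By (A1) and the triangle inequality, $E\|U\|^2\le\{k_m^{1/2}+(2K_1)^{1/2}\}^2$. Averaging over $a^*$ gives
$$\sum_{a:m(a)=m}\frac{\pi_a}{\bar\pi_m}\Delta_a(p)\le2k_m+2x_m+2(2k_mx_m)^{1/2}.$$

Jensen's inequality gives $\sum_m\bar\pi_m(x_m-L_m)\le\log\sum_me^{-L_m}\le0$. This proves (A2) when all the models are points. In general,
$$2(2k_mx_m)^{1/2}\le2(2k_mL_m)^{1/2}+k_m+2(x_m-L_m)_+.$$
Also $\bar\pi_m(x_m-L_m)_+\le e^{-L_m-1}$, because $te^{-t}\le e^{-1}$. The left side of (A2) is thus at most
$$\sum_m\bar\pi_m\{3k_m+2L_m+2(2k_mL_m)^{1/2}\}+2/e\le\sum_m\bar\pi_mc_m.$$

(c) *A bound at every point of $\mathcal F$.* For $0\le\theta\le1$,
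$$\Gamma_a\{\theta p+(1-\theta)p'\}\supset\theta\Gamma_a(p)+(1-\theta)\Gamma_a(p'),$$
so $\Delta_a$ is convex in $p$. Hence the set
$$\mathcal C=\{x\in\mathbb R^{\mathcal F}:\text{for some }p,\ x_a\ge\Delta_a(p)-c_{m(a)}\text{ for all }a\}$$
is convex. It is nonempty by (b), and it is bounded below in each coordinate.

Suppose that, for some $\epsilon>0$, it does not meet $\{x:\max_ax_a<\epsilon\}$. Separating the two sets gives a probability vector $\pi$ with $\pi^{\mathrm T}x\ge\epsilon$ on $\mathcal C$. Since $\mathcal C$ is bounded below, we may mix $\pi$ slightly with the uniform vector, making it strictly positive while keeping $\pi^{\mathrm T}x>0$ on $\mathcal C$. This contradicts (A2). So for every $\epsilon>0$ there are prices with $\Delta_a(p)\le c_{m(a)}+\epsilon$ for all $a\in\mathcal F$.

(d) *Passage to the limit.* Choose a countable set $\Theta_0\subset\Theta$ whose intersection with each $A_m$ is dense in $A_m$. Take finite sets $\mathcal F_N$ increasing to $\Theta_0$, all containing a fixed point $a_1$. Let $p^N$ be prices on $\mathcal F_N$ given by (c) with $\epsilon=1/N$, normalised by $p^N_{a_1}=0$.

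By Jensen's inequality, $\Gamma_a(p^N)$ contains a vector of length at most $(c_{m(a)}+1)^{1/2}$. Applying this at $a$ and at $a_1$ shows that $p_a^N$ is bounded in $N$ for each $a$. Along a subsequence, $p^N$ therefore converges pointwise on $\Theta_0$ to some $p$.

Define $\Gamma_a$ from $p$ as before, with $a'$ ranging over $\Theta_0$. Every limit point of a sequence $g_N\in\Gamma_a(p^N)$ lies in $\Gamma_a$. Hence
$$\mathrm{dist}(g,\Gamma_a)\le\liminf_N\mathrm{dist}\{g,\Gamma_a(p^N)\}\quad\text{for every }g,$$
and Fatou's lemma gives $E\,\mathrm{dist}^2(G,\Gamma_a)\le c_{m(a)}$. In particular, $\Gamma_a$ is nonempty. Set
$$P(u)=\sup\{p_a+g^{\mathrm T}(u-a):a\in\Theta_0,\ g\in\Gamma_a\}.$$
This function is closed and convex, it equals $p$ on $\Theta_0$, and $\Gamma_a\subset\partial P(a)$ there. So (5) holds on $\Theta_0$. The graph of $\partial P$ is closed (Rockafellar, 1970, Theorem 24.4). The same limit-point argument and Fatou's lemma extend (5) to all of each $A_m$.

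(e) *The seminorm.* Suppose that the $A_m$ are linear and span $\mathcal E$. By (5), $P$ is finite on $\Theta$, and hence on its convex hull $\mathcal E$. Put $\bar P(u)=\{P(u)+P(-u)\}/2-P(0)$. Then $\partial\bar P(a)\supset\{\partial P(a)-\partial P(-a)\}/2$, so $\bar P$ satisfies (5) by the symmetry of $G$.

The functions $N\bar P(u/N)$ also satisfy (5), because their subdifferential at $a$ is $\partial\bar P(a/N)$. They converge pointwise to the directional derivative of $\bar P$ at zero, which is finite, even and sublinear. Limit points of their subgradients at $a$ are subgradients of this seminorm at $a$. Fatou's lemma again gives (5).

(f) *The risk.* We may suppose that $y,\mu\in\mathcal E$. Otherwise, projecting them on $\mathcal E$ leaves $\hat\mu$ unchanged and subtracts the same amount from both sides of each bound.

Let $a$ be the point of $A_m$ nearest to $\mu$, and let $g\in\partial P(a)$. Since $y-\hat\mu\in\lambda\partial P(\hat\mu)$, monotonicity gives $(y-\hat\mu-\lambda g)^{\mathrm T}(\hat\mu-a)\ge0$. Thus
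$$\|\hat\mu-\mu\|^2+\|\hat\mu-a\|^2-\|a-\mu\|^2\le2(\sigma G-\lambda g)^{\mathrm T}(\hat\mu-a)\le\|\sigma G-\lambda g\|^2+\|\hat\mu-a\|^2.$$
Minimising over $g$ yields
$$\|\hat\mu-\mu\|^2\le\|a-\mu\|^2+\mathrm{dist}^2\{\sigma G,\lambda\partial P(a)\}.\tag{A3}$$

The squared distance to a convex set is a convex function, and $\lambda G$ is distributed as $\sigma G$ plus independent centred noise. By Jensen's inequality and (5), the last term has mean at most $\lambda^2c_m$, which proves (6). Its square root is a $\sigma$-Lipschitz function of $G$, so Gaussian concentration gives the probability bound. □

*Proof of Corollary* 1. We have $\sum_Se^{-L_S}=\sum_{s=0}^d2^{-s-1}\le1$ and $\dim A_S\le|S|$, so (6) applies. The bounds $(d/s)^s\le\binom ds\le(ed/s)^s$ give $c(s)=\{2+o(1)\}s\log(d/s)$. The upper bound so obtained increases with $s$, and so also covers smaller subsets. □

*Proof of Corollary* 2. Put $a=V^{1/2}\beta_0$ and $P=P_{V^{1/2}}$. Let $B$ be the standard Gaussian matrix with rows $z_i^{\mathrm T}V^{-1/2}$. Let $\mathcal D$ be the closed set of unit vectors $v$ with $g^{\mathrm T}v\le0$ for every $g\in\partial P(a)$. If $\beta_0$ is not the unique minimiser, then $Bv=0$ for some $v\in\mathcal D$, so we may assume that $\mathcal D$ is nonempty.

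For $v\in\mathcal D$ we have $G^{\mathrm T}v\le\mathrm{dist}\{G,\partial P(a)\}$. Gordon's inequality (Chandrasekaran et al., 2012, Theorem 3.2) states that
$$E\min_{v\in\mathcal D}\|Bv\|\ge E(\chi_n^2)^{1/2}-E\max_{v\in\mathcal D}G^{\mathrm T}v.$$
By (5), the right side is at least $(n-1)^{1/2}-c(s)^{1/2}$. The minimum is $1$-Lipschitz in $B$, and Gaussian concentration completes the proof. □

Theorem 2 requires a version of the contraction principle of Ledoux & Talagrand (1991).

**LEMMA A1.** *Let $\zeta_1,\ldots,\zeta_n$ be independent, with mean zero and $|\zeta_i|\le B(2/\pi)^{1/2}$. Let $v_1,\ldots,v_n$ and $R$ be bounded deterministic functions of an index $\theta$, and let each $\phi_i$ be $1$-Lipschitz on the range of $v_i$. Then*
$$E\sup_\theta\Big[\sum_i\zeta_i\phi_i\{v_i(\theta)\}-R(\theta)\Big]\le E\sup_\theta\Big\{B\sum_iG_iv_i(\theta)-R(\theta)\Big\}.$$

*Proof.* By scaling, suppose that $B(2/\pi)^{1/2}=1$. The supremum is convex in each $\zeta_i$, so its mean does not decrease when the $\zeta_i$ are replaced by independent random signs $\epsilon_i$. For any bounded $f$,
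$$E\sup(f+\epsilon_i\,\phi_i\circ v_i)\le\tfrac12\sup_{\theta,\theta'}\{f(\theta)+f(\theta')+|v_i(\theta)-v_i(\theta')|\}=E\sup(f+\epsilon_iv_i).$$
This removes the $\phi_i$ one at a time. Finally, $E(BG_i\mid\mathrm{sign}\,G_i)=\mathrm{sign}\,G_i$, and Jensen's inequality applies. □

*Proof of Theorem* 2. All constants depend only on $M$, and $C$ may change from line to line. Put $P=P_Z$, $\mathcal B=\{u\in\mathcal E:\|u\|_\infty\le M\}$ and $\hat u=Z\hat\beta$. Fix $a=Zb\in\mathcal B$, and let $s=\|b\|_0$.

Let $J_i=Y_i(\tau)$ and $q_i=EJ_i$. By (7), there is a constant $q>0$ with $q_i\ge q$ and $E\delta_i\ge q$ for all $i$. By Hoeffding's inequality, the event
$$\Omega=\Big\{\sum_iJ_i\ge qn/2,\ \sum_i\delta_i\ge qn/2\Big\}$$
fails with probability at most $2\exp(-q^2n/2)$. Since $\|\hat u-\eta\|^2\le4M^2n$, its complement contributes at most $C$ to the risk.

(a) *The score.* Write $S_0(t)=\sum_jY_j(t)e^{\eta_j}$ and $\hat H(t)=\sum_i\delta_iI(\tilde T_i\le t)/S_0(\tilde T_i)$. The gradient of $l_n$ at $\eta$ is $\xi+\rho$, where
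$$\xi_i=\delta_i-e^{\eta_i}H_0(\tilde T_i),\qquad\rho_i=e^{\eta_i}\{H_0(\tilde T_i)-\hat H(\tilde T_i)\}.$$
The $\xi_i$ are independent, with mean zero and $|\xi_i|\le1+Me^M$.

Let $\bar M$ be the compensated process that counts all failures. On $\Omega$, the process $\hat H-H_0$ agrees on $[0,\tau]$ with the martingale
$$\int_0^tI\{S_0(v)\ge qne^{-M}/2\}\,S_0(v)^{-1}\,d\bar M(v),$$
whose variance at $\tau$ is at most $2Me^M/(qn)$. Doob's inequality gives $E(I_\Omega\|\rho\|^2)\le C$.

(b) *The curvature.* For $u\in\mathcal B$, put $D(u)=l_n(\eta)+(\xi+\rho)^{\mathrm T}(u-\eta)-l_n(u)$. By Taylor's theorem, $2D(u)$ is a sum over failures of weighted variances of $u-\eta$ in the risk sets. The weights are proportional to $e^{v_j}$, for some $v$ with $\|v\|_\infty\le M$. On $\Omega$ they lie between $e^{-2M}/n$ and $2e^{2M}/(qn)$. Every risk set contains all subjects with $J_i=1$. Hence, on $\Omega$, with $\kappa=qe^{-2M}/4$,
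$$\kappa\min_{|t|\le2M}\sum_iJ_i(u_i-\eta_i-t)^2\le D(u)\le C\|u-\eta\|^2.\tag{A4}$$

Let $\psi_i(v)=(v-\eta_i)^2-(a_i-\eta_i)^2$, which is $8M$-Lipschitz on $[-3M,3M]$. Because $u$ and $\eta$ are centred,
$$\sum_iJ_i(u_i-\eta_i-t)^2\ge q(\|u-\eta\|^2+nt^2)-\sum_i(q_i-J_i)\psi_i(u_i-t)-\|a-\eta\|^2.\tag{A5}$$

(c) *The basic inequality.* By the definition of $\hat u$,
$$D(\hat u)\le D(a)+(\xi+\rho)^{\mathrm T}(\hat u-a)-\lambda\{P(\hat u)-P(a)\}.\tag{A6}$$
Put $\gamma=\kappa q/8$ and $R(u)=\gamma\|u-a\|^2+\lambda\{P(u)-P(a)\}/2$, and define
$$W_1=\sup_{u\in\mathcal B}\{\xi^{\mathrm T}(u-a)-R(u)\},$$
$$W_2=\sup_{u\in\mathcal B,\,|t|\le2M}\Big\{\kappa\sum_i(q_i-J_i)\psi_i(u_i-t)-R(u)-\gamma nt^2\Big\}.$$
Both are nonnegative, as is seen by taking $u=a$ and $t=0$. Combining (A4)–(A6) with $\rho^{\mathrm T}h\le\gamma\|h\|^2+\|\rho\|^2/(4\gamma)$ gives, on $\Omega$,
$$8\gamma\|\hat u-\eta\|^2\le C\|a-\eta\|^2+3\gamma\|\hat u-a\|^2+\|\rho\|^2/(4\gamma)+W_1+W_2.$$
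Since $\|\hat u-a\|^2\le2\|\hat u-\eta\|^2+2\|a-\eta\|^2$, it follows that
$$E\|\hat u-\eta\|^2\le C(\|a-\eta\|^2+1+EW_1+EW_2).\tag{A7}$$

(d) *The two suprema.* Suppose that $\lambda\ge(2\pi)^{1/2}\max(1+Me^M,8M\kappa)$, so that Lemma A1 applies to both with $B=\lambda/2$. Let $G_{\mathcal E}$ be the projection of $G$ on $\mathcal E$. For $g\in\partial P(a)$ and $u\in\mathcal B$,
$$\frac\lambda2G^{\mathrm T}(u-a)-R(u)\le\frac\lambda2(G_{\mathcal E}-g)^{\mathrm T}(u-a)-\gamma\|u-a\|^2\le\frac{\lambda^2\|G_{\mathcal E}-g\|^2}{16\gamma}.$$
Minimising over $g$ and using (5), we obtain $EW_1\le\lambda^2c(s)/(16\gamma)$.

For $W_2$, apply the lemma with $v_i=u_i-a_i-t$ and $\phi_i(v)=\psi_i(v+a_i)/(8M)$. This gives the same bound, with the additional term
$$E\sup_t\Big(-\frac\lambda2\,t\sum_iG_i-\gamma nt^2\Big)=\frac{\lambda^2}{16\gamma}.$$
Since $c(s)\ge1$, substitution in (A7) proves the theorem. □

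*Proof of Theorem* 3. (i) Up to a constant, the criterion is $(1-\nu)\|u-y/(1-\nu)\|^2+\bar F(u)$. It is strictly convex, and its minimiser is an estimator of the form (2) evaluated at $y/(1-\nu)$.

For the other parts, let $\Pi_T$ be the projection on $A_T$. Consider the event that, for every subset $T$,
$$\|(\Pi_{S\cup T}-\Pi_S)G\|^2\le9|T\setminus S|L,\qquad\|(I-\Pi_T)\Pi_SG\|^2\le9|T\triangle S|L.\tag{A8}$$
The two matrices are contractions of ranks at most $|T\setminus S|$ and $|T\triangle S|$, and they are determined by the sets $T\setminus S$ and $T\triangle S$ respectively. The bound $\mathrm{pr}(\chi_j^2>2j+3x)\le e^{-x}$ (Laurent & Massart, 2000) gives $\mathrm{pr}(\chi_j^2>9jL)\le e^{-2jL}$. There are at most $d^j$ sets of size $j$, so (A8) fails with probability at most $2\sum_{j\ge1}(de^{-2L})^j\le4de^{-2L}$. We now work on the event (A8). Taking $T$ empty shows that $\|\Pi_SG\|^2\le9|S|L$.

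(ii) Let $u\in A_T$ with $|T|=s(u)$. Then
$$2\sigma G^{\mathrm T}(u-\mu)\le\nu\|u-\mu\|^2+\sigma^2\|\Pi_{S\cup T}G\|^2/\nu\le\nu\|u-\mu\|^2+\Lambda s(u)+9\sigma^2|S|L/\nu.$$
The outer inequality says that a certain affine function lies below $F$. That function also lies below $\bar F$, so the inequality remains true with $Q(u)$ in place of $\Lambda s(u)$. By strong convexity, and since $Q(\mu)\le\Lambda|S|$,
$$\|y-\hat u\|^2+Q(\hat u)+(1-\nu)\|\hat u-\mu\|^2\le\|y-\mu\|^2+\Lambda|S|.$$
Together these give $(2-2\nu)\|\hat u-\mu\|^2\le45\sigma^2|S|L/\nu$, and $2-2\nu\ge1$.

(iii) Put $u^*=\Pi_Sy$ and $r=y-u^*=\sigma(I-\Pi_S)G$. It is enough to show that, for all $u\in\mathcal E$,
$$\nu\|u-u^*\|^2+\Lambda\{s(u)-|S|\}\ge2r^{\mathrm T}(u-u^*).\tag{A9}$$
Indeed, since $s(u^*)\le|S|$, (A9) makes $2\nu u^*+2r$ a subgradient at $u^*$ of $F$, and hence of $\bar F$. Zero is then a subgradient of the criterion at $u^*$.

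Let $u\in A_T$ with $|T|=s(u)$, and put $j=|T\setminus S|$ and $k=|S\setminus T|$. By (A8),
$$2r^{\mathrm T}(u-u^*)\le\nu\|u-u^*\|^2/2+\Lambda j/2.$$
So (A9) holds if $\nu\|u-u^*\|^2/2\ge\Lambda(k-j/2)$. This is immediate when $j\ge2k$. Otherwise (10), (A8) and $\nu\le1/2$ give
$$\|u-u^*\|\ge\mathrm{dist}(\mu,A_T)-\sigma(27kL)^{1/2}\ge\sigma(72kL)^{1/2}/\nu,$$
whence $\nu\|u-u^*\|^2/2\ge\Lambda k$. □

## Appendix 2

### *A design on which the adaptive Lasso fails*

*Proof of Proposition* 1. Write $d=2r+1$ with $r\ge1$, and put $\omega=d^{-4}$. Let $Z$ be block diagonal, with first block the number $1$, followed by $r$ blocks whose two columns are $((1-\omega^2)^{1/2},\pm\omega)^{\mathrm T}$. Take $\beta_0=(d^{1/2},0,\ldots,0)^{\mathrm T}$.

If $(g,g')$ is the noise in one of the $r$ blocks, its least squares coefficients are $g/\{2(1-\omega^2)^{1/2}\}\pm g'/(2\omega)$. With probability tending to one, $y_1^2\le4d$, and every block has $|g|\le d$ and $|g'|\ge d^{-3/2}$. For large $d$, all these coefficients then exceed $d^2$ in absolute value.

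If $\lambda\ge4d$, the first estimated coefficient is $y_1(1-\lambda/y_1^2)_+=0$, so the loss is at least $d$.

If $\lambda<4d$, the optimality conditions bound the inner product of the residual with each of the other columns by $4/d$ in absolute value. Adding the conditions for the two columns of a block shows that its first fitted value is within $5/d$ of $g$. The true mean there is zero, so the loss is at least $r\{1+o_p(1)\}$, uniformly in $\lambda<4d$. This exceeds $d/3$ with probability tending to one. □
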